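Claude

*Autonomous unpublished manuscript*

Research Article

# A Dichotomy for Inexact Orbits of Nonexpansive Mappings and the Geometry of Their Convex Domains

We ask which nonexpansive mappings really need summable errors for their inexact orbits to converge to compact sets. On a length space, and hence on any convex set, only two cases arise. Either the mapping has a compact global attractor and tolerates all errors tending to zero, or it tolerates no nonsummable error sequence at all. We then ask where the second case occurs for a mapping whose exact orbits all converge to one point. It occurs on a closed convex subset of a Hilbert space exactly when the set is not boundedly compact. In contrast, $\ell^1$ and $L^p[0,1]$, $p\ne2$, contain noncompact bounded closed convex sets on which it never occurs. Finally, it occurs on some bounded closed convex subset of every Banach space containing $\ell^1$, and of every infinite-dimensional uniformly convex space whose modulus of convexity has an integrable logarithm.

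## 1. Introduction

An iterative method is useful only if it survives the errors made in carrying it out. For strict contractions it is enough that the errors tend to zero (see [1]). For general nonexpansive mappings the standard hypothesis is that they are summable. Butnariu, Reich, and Zaslavski [2] proved that summable errors preserve convergence to fixed points. Pustylnik, Reich, and Zaslavski did the same for convergence to a closed attracting set [3] and to compact sets which may depend on the orbit [4].

Two examples in [4] show that summability cannot be dispensed with. One is the identity of a normed space. The other is the backward shift on the positive part of the unit ball of $\ell^1$. All orbits of the shift converge to its only fixed point. Nevertheless, for every nonsummable error sequence and every starting point, some inexact orbit approaches no compact set. In the opposite direction, nonsummable errors are known to be harmless under suitable assumptions of uniform convergence [5, 6].

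This leaves two questions which, as far as we know, have not been considered. Are there intermediate mappings, for which the exact requirement on the errors is, say, square summability? And is the second example peculiar to its domain, or can it be reproduced on other convex sets and in other spaces?

Section 2 answers the first question. On a length space, bounded or not, there are no intermediate mappings: tolerance of one nonsummable sequence at one starting point forces the existence of a compact global attractor (Theorem 2.1).

The rest of the paper concerns the second question. In Section 3 we characterize the closed convex subsets of Hilbert space on which the example can be reproduced (Theorem 3.1), and we reproduce it in every space containing $\ell^1$ (Proposition 3.2). In Section 4 we show that noncompactness of the domain does not suffice in $\ell^1$, or in $L^p[0,1]$ with $p\neq2$ (Theorem 4.1). In Section 5 we construct an example in every infinite-dimensional uniformly convex space whose modulus of convexity has an integrable logarithm (Theorem 5.1). All these results concern the given norm. We do not settle whether every infinite-dimensional Banach space contains an example.

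All linear spaces are real, and $t_+=\max\{t,0\}$.

## 2. Tolerance of nonsummable errors

A metric space $(X,\rho)$ is a *length space* if any two points can be joined by paths of length arbitrarily close to their distance. Every convex subset of a normed space is a length space. By subdividing a path we obtain the only property we need.

(L) If $g_0,\dots,g_{m-1}\ge0$ and $\sum_i g_i>\rho(y,z)$, then there are points $c_0=y,c_1,\dots,c_m=z$ with $\rho(c_i,c_{i+1})\le g_i$.

Let $T:X\to X$ be nonexpansive and let $\gamma=\{\gamma_n\}_{n=0}^\infty\subset[0,\infty)$. A finite or infinite sequence $x_0,x_1,\dots$ is a *$\gamma$-orbit* if

$$\rho(x_{n+1},Tx_n)\le\gamma_n\quad\text{for all } n. \tag{2.1}$$

We say that $T$ *tolerates $\gamma$ at $x$* if, for each infinite $\gamma$-orbit with $x_0=x$, there is a nonempty compact set $E$ with $\rho(x_n,E)\to0$. Equivalently, each such orbit is relatively compact.

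**Theorem 2.1.** *For a nonexpansive self-mapping $T$ of a nonempty length space $X$, the following are equivalent.*

(a) *$T$ tolerates some nonsummable sequence at some point.*

(b) *$T$ tolerates every sequence tending to zero at every point.*

(c) *There is a nonempty compact set $A$ such that $T(A)=A$ and*

$$\lim_{n\to\infty}\ \sup_{y\in B}\rho(T^ny,A)=0\quad\text{for every nonempty bounded } B\subset X. \tag{2.2}$$

*If these conditions hold and $\gamma_n\to0$, then every $\gamma$-orbit satisfies $\rho(x_n,A)\to0$. If also $\sum\gamma_n=\infty$, then every point is the start of a $\gamma$-orbit whose set of cluster points is exactly $A$.*

The proof of [4, Lemma 4.2] accumulates errors in a coordinate which travels with the shift. The next lemma does this without coordinates, by passing gradually from one exact orbit to another.

**Lemma 2.2.** *Let $\sum\gamma_n=\infty$, let $\{z_j\}$ be bounded, and let $m_j\to\infty$ be natural numbers. For all large $j$, a given finite $\gamma$-orbit $x_0,\dots,x_k$ can be extended to a finite $\gamma$-orbit ending at $T^{m_j}z_j$.*

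*Proof.* For large $j$ we have $\sum_{i=0}^{m_j-1}\gamma_{k+i}>\rho(x_k,z_j)$. By (L), there are points $c_0=x_k,\dots,c_{m_j}=z_j$ with $\rho(c_i,c_{i+1})\le\gamma_{k+i}$. Put $x_{k+i}=T^ic_i$. Then

$$\rho(x_{k+i+1},Tx_{k+i})=\rho(T^{i+1}c_{i+1},T^{i+1}c_i)\le\gamma_{k+i}. \tag{2.3}$$

This is the required extension. $\square$

*Proof of Theorem 2.1.* Clearly (b) implies (a).

Assume that (a) holds for $\gamma$ and $x$. Consider all sequences $\{T^{m_j}z_j\}$ with $\{z_j\}$ bounded and $m_j\to\infty$. Repeated use of Lemma 2.2 shows that each of them has a subsequence in common with a $\gamma$-orbit starting at $x$. Hence each has a convergent subsequence.

As in the usual construction of global attractors [7], let $A_0$ be the set of all cluster points of these sequences, and let $A$ be its closure. Then $A\neq\emptyset$. Moreover, (2.2) holds, since otherwise one of the sequences would stay a positive distance away from $A$.

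Given $\{a_l\}\subset A$, Lemma 2.2 yields a $\gamma$-orbit starting at $x$ with a subsequence satisfying $\rho(x_{k_l},a_l)<1/l$. Thus $\{a_l\}$ has a convergent subsequence, and $A$ is compact.

By continuity, $T(A_0)\subset A_0$. If $a=\lim T^{m_j}z_j$, then $a=Ta'$ for any cluster point $a'$ of $\{T^{m_j-1}z_j\}$. So $T(A_0)=A_0$, and compactness gives $T(A)=A$. This proves (c).

Now assume (c), write $d(y)=\rho(y,A)$, and fix $\epsilon>0$. Choose $N\ge1$ such that $d(T^Ny')\le\epsilon/2$ whenever $d(y')\le2\epsilon$. By (L), for every $y$ there is $y'$ with $d(y')\le2\epsilon$ and $\rho(y,y')\le(d(y)-\epsilon)_+$. Therefore

$$d(T^Ny)\le(d(y)-\epsilon)_++\frac\epsilon2\quad\text{for all } y\in X. \tag{2.4}$$

Let $\{x_n\}$ be a $\gamma$-orbit with $\gamma_n\to0$. For large $n$ we have $\rho(x_{n+N},T^Nx_n)\le\sum_{i=n}^{n+N-1}\gamma_i\le\epsilon/4$, and so

$$d(x_{n+N})\le\max\Big\{d(x_n)-\frac\epsilon4,\ \frac{3\epsilon}4\Big\}. \tag{2.5}$$

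Applying this in each residue class modulo $N$, we get $d(x_n)<\epsilon$ for all large $n$. Hence $d(x_n)\to0$, and (b) follows.

Finally, for every $m$, each point of $A$ has the form $T^mz$ with $z\in A$. If $\sum\gamma_n=\infty$, Lemma 2.2 therefore gives a $\gamma$-orbit, with any prescribed start, which visits each point of a countable dense subset of $A$ infinitely often. This proves the last assertion. $\square$

Call a nonexpansive mapping *fragile* if all its exact orbits converge to the same point and it tolerates no nonsummable sequence at any point. A set *carries* a fragile mapping if it has a fragile self-mapping. In these terms, [4, Theorem 4.1] says that the shift is fragile.

**Corollary 2.3.** *Let $T$ be a nonexpansive self-mapping of a length space, and suppose that $T^nx\to q$ for all $x$. If the convergence is uniform on bounded sets, then every $\gamma$-orbit with $\gamma_n\to0$ converges to $q$. Otherwise $T$ is fragile. In particular, $T$ is fragile if there is a bounded sequence $\{z_j\}$ with*

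$$\rho(z_j,Tz_j)\to0,\qquad \inf_j\rho(z_j,q)>0. \tag{2.6}$$

*Proof.* Uniform convergence on bounded sets is condition (c) with $A=\{q\}$. If $T$ is not fragile, then (c) holds for some $A$. By equicontinuity, $T^n\to q$ uniformly on $A=T^n(A)$, so $A=\{q\}$. The last assertion follows from $\rho(z_j,T^nz_j)\le n\rho(z_j,Tz_j)$. $\square$

The length space assumption cannot be omitted from Theorem 2.1. In the shift example, replace the metric $\rho$ by $\rho^{1/p}$, where $p>1$. The space remains bounded, complete, and path connected, and the shift remains nonexpansive. By [4, Theorems 2.1 and 4.1], it now tolerates $\gamma$ if and only if $\sum\gamma_n^p<\infty$.

## 3. First examples of fragile mappings

A closed set is *boundedly compact* if its closed bounded subsets are compact.

**Theorem 3.1.** *A nonempty closed convex subset $C$ of a Hilbert space carries a fragile mapping if and only if it is not boundedly compact.*

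*Proof.* On a compact set, pointwise convergence of nonexpansive mappings is uniform. Necessity thus follows from Corollary 2.3.

Suppose that $C$ is not boundedly compact. Then some sequence in $C$ converges weakly, but not in norm, to a point of $C$, which we take as the origin. After passing to a subsequence, moving its terms toward the origin, and rescaling, we obtain a weakly null sequence of unit vectors $x_n\in C$. Passing to a further subsequence, we may assume that $|\langle x_n,x_m\rangle|\le8^{-m}$ for $n<m$.

Put $\lambda_n=1-2^{-n}$. For finitely supported $\{a_n\}$,

$$\begin{aligned}\Big\|\sum_n a_nx_n\Big\|^2-\Big\|\sum_n\lambda_na_nx_n\Big\|^2&=\sum_{n,m}(1-\lambda_n\lambda_m)a_na_m\langle x_n,x_m\rangle\\&\ge\sum_n2^{-n}a_n^2-\sum_{n<m}8^{-m}(a_n^2+a_m^2)\\&\ge\sum_n(2^{-n}-n8^{-n})a_n^2\ge0.\end{aligned} \tag{3.1}$$

So $Mx_n=\lambda_nx_n$ defines a linear operator of norm at most one on the closed span of $\{x_n\}$, and $M^k\to0$ pointwise there. It maps $D=\overline{\operatorname{conv}}\{0,x_1,x_2,\dots\}\subset C$ into itself.

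Let $P$ be the nearest point projection onto $D$ and put $T=MP$ on $C$. Then $T$ is nonexpansive, $T^kx=M^kPx\to0$, and $\|Tx_n-x_n\|=2^{-n}$. By Corollary 2.3, $T$ is fragile. $\square$

**Proposition 3.2.** *If a Banach space $X$ contains an isomorphic copy of $\ell^1$, then both $X$ and its closed unit ball carry fragile mappings.*

*Proof.* James's distortion theorem [8], in the form recorded in [9], gives unit vectors $u_n$ and a null sequence $\{\epsilon_n\}\subset(0,1)$ such that $\|\sum_{n\ge k}a_nu_n\|\ge(1-\epsilon_k/2)\sum_{n\ge k}|a_n|$ for all $k$ and all $\{a_n\}\in\ell^1$. In particular, $\|u_n-u_m\|\ge2-\epsilon_n$ for $n<m$. Put

$$r_n(x)=(1-\epsilon_n-\|x-u_n\|)_+,\qquad Tx=\sum_nr_n(x)u_n. \tag{3.2}$$

If $n\ne m$, $r_n(x)>0$, and $r_m(y)>0$, then

$$r_n(x)+r_m(y)\le\|u_n-u_m\|-\|x-u_n\|-\|y-u_m\|\le\|x-y\|. \tag{3.3}$$

Taking $x=y$, we see that the sum in (3.2) has at most one nonzero term, so $T$ maps $X$ into the unit ball. Since each $r_n$ is 1-Lipschitz, (3.3) also shows that $T$ is nonexpansive. Moreover, $r_n(x)\le(\|x\|-\epsilon_n)_+$, and $T0=0$.

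Suppose that $\|T^kx\|$ decreases to $c>0$. For $k\ge1$ write $T^kx=t_ku_{n_k}$ with $c\le t_k<1$. Then $t_{k+1}\le t_k-\epsilon_{n_{k+1}}$, so $\epsilon_{n_k}\to0$. For large $k$ we thus have $r_{n_k}(T^kx)=t_k-\epsilon_{n_k}>0$, which forces $n_{k+1}=n_k$. This contradicts $\epsilon_{n_k}\to0$.

Hence all orbits tend to zero. Since $\|Tu_n-u_n\|=\epsilon_n$, Corollary 2.3 applies. $\square$

## 4. Noncompact sets without fragile mappings

Theorem 3.1 singles out $p=2$ among the spaces $L^p[0,1]$. Its analogue fails even in $\ell^1$, the space of the original example.

**Theorem 4.1.** *Let $X=\ell^1$, or let $X=L^p[0,1]$ with $1\le p\le\infty$ and $p\ne2$. Then $X$ contains a noncompact bounded closed convex set $K$ which carries no fragile mapping. Thus, if all exact orbits of a nonexpansive $T:K\to K$ converge to a point $q$, so do all inexact orbits with errors tending to zero.*

The set in $\ell^1$ is of the type introduced by Goebel and Kuczumow [10]. The set in $L^p$ uses the asymmetry behind Opial's example [11]. The obstruction in both cases is that the fixed point must be an asymptotic center, in the sense of Edelstein [12], of a nonconvergent sequence.

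We shall use the following theorem of Bruck [13]. If $K$ is a bounded closed convex subset of a uniformly convex Banach space, there is a continuous strictly increasing function $g$ with $g(0)=0$ such that

$$g\Big(\Big\|S\Big(\sum_k\lambda_ky_k\Big)-\sum_k\lambda_kSy_k\Big\|\Big)\le\max_{k,l}\big(\|y_k-y_l\|-\|Sy_k-Sy_l\|\big) \tag{4.1}$$

for every nonexpansive $S:K\to K$ and every finite convex combination of points $y_k\in K$.

**Lemma 4.2.** *Let $T$ be a fragile self-mapping, with fixed point $q$, of a bounded closed convex subset $K$ of a Banach space $X$. Then there are $r>0$ and $\{z_k\}\subset K$ such that*

$$\lim_k\|z_k-q\|=r,\qquad\liminf_k\|z_k-y\|\ge r\quad\text{for all } y\in K. \tag{4.2}$$

*If $X$ is uniformly convex, $\{z_k\}$ can be chosen to converge weakly to $q$.*

*Proof.* By Corollary 2.3, the numbers $\sup_{x\in K}\|T^nx-q\|$ decrease to some $r>0$. Choose $x_k$ with $\|T^{2k}x_k-q\|>r-1/k$ and put $z_k=T^kx_k$. Then

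$$\|z_k-q\|\to r,\qquad\|T^kz_k-q\|\to r. \tag{4.3}$$

Property (4.3) passes to subsequences, because distances to $q$ do not increase along orbits. It implies (4.2), since $\|z_k-y\|\ge\|T^kz_k-q\|-\|T^ky-q\|$.

Let $X$ be uniformly convex. By weak compactness, Ramsey's theorem, and a diagonal argument, we may assume the following for every $j$:

- $T^jz_k$ converges weakly to some $\zeta_j\in K$ as $k\to\infty$;
- $\|T^jz_k-T^jz_l\|$ has a limit $d_j$ as $k,l\to\infty$ with $k\ne l$.

The numbers $d_j$ decrease to a limit $d$. By Mazur's theorem in $X\times X$, the pair $(\zeta_i,\zeta_{i+j})$ is a norm limit of convex combinations of pairs $(T^iz_k,T^{i+j}z_k)$ with arbitrarily large $k$. Applying (4.1) to $S=T^j$ gives

$$g(\|T^j\zeta_i-\zeta_{i+j}\|)\le d_i-d_{i+j}\le d_i-d. \tag{4.4}$$

Since $T^j\zeta_i\to q$, we get $g(\limsup_j\|\zeta_j-q\|)\le d_i-d$ for each $i$. Hence $\zeta_j\to q$.

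All these vectors lie in a bounded subset of a separable reflexive subspace, on which the weak topology is metrizable. We can therefore choose $k(j)\ge2j$ such that $z_j'=T^jz_{k(j)}$ tends weakly to $q$. Since

$$\|T^{k(j)}z_{k(j)}-q\|\le\|T^jz'_j-q\|\le\|z'_j-q\|\le\|z_{k(j)}-q\|, \tag{4.5}$$

the sequence $\{z_j'\}$ also satisfies (4.3). $\square$

*Proof of Theorem 4.1.* The last assertion follows from the first and Corollary 2.3. In $\ell^1$, with unit vectors $e_n$, consider the noncompact bounded closed convex set

$$K=\Big\{\sum_nt_n\Big(1+\frac1n\Big)e_n:\ t_n\ge0,\ \sum_nt_n=1\Big\}. \tag{4.6}$$

Suppose that it carries a fragile mapping, and take $q$ and $\{z_k\}$ from Lemma 4.2. We may assume that $z_k$ converges coordinatewise to $z=\sum s_n(1+1/n)e_n$ and that $\|z_k-z\|\to l$. Then $\|z_k-y\|\to l+\|z-y\|$ for all $y\in\ell^1$. By (4.2), $q$ is a nearest point of $K$ to $z$.

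Put $\sigma=1-\sum s_n\ge0$. If $\sigma=0$, then $z\in K$ and $z_k\to z$ in norm by Scheffé's lemma, contrary to (4.2). If $\sigma>0$, each point of $K$ satisfies

$$\Big\|\sum_nt_n\Big(1+\frac1n\Big)e_n-z\Big\|>\sum_n|t_n-s_n|\ge\sigma, \tag{4.7}$$

while $z+\sigma(1+1/n)e_n\in K$ for every $n$. So there is no nearest point, again a contradiction. This settles $\ell^1$, and also $L^1$ and $L^\infty$, which contain it isometrically.

Now let $1<p<\infty$, $p\ne2$, and $\kappa=\operatorname{sgn}(p-2)$. Partition $[0,1)$ into intervals $I_j$ of length $2^{-j}$, $j\ge1$. Regard each $I_j$, with normalized Lebesgue measure, as a probability space, and choose in it independent events $G_{n,j}$, $n\ge1$, of probability $2^{-j}$. Define $u_n=1_{G_{n,j}}-2^{-j}$ on $I_j$, and put

$$v_n=u_n+\kappa1_{I_n},\qquad K=\Big\{\sum_na_nv_n:\ a_n\ge0,\ \sum_na_n\le1\Big\}. \tag{4.8}$$

The functions $u_n$ are bounded by one, identically distributed, and orthogonal, and they have mean zero on each $I_j$. Hence $v_n\to0$ weakly, but not in norm, in $L^p$. It follows that the convex set $K$ is weakly compact but not compact. The coefficients of $x\in K$ are given by $a_n=\|u_n\|_2^{-2}\int xu_n$, so they are weakly continuous.

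Suppose that $K$ carries a fragile mapping with fixed point $q=\sum b_nv_n$. Let $z_k=\sum a_n^{(k)}v_n$ satisfy (4.2) and tend weakly to $q$. Choose $N_k\to\infty$ with $\sum_{n\le N_k}|a_n^{(k)}-b_n|\to0$. Then

$$\|z_k-q-w_k\|_p\to0,\qquad\text{where } w_k=\sum_{n>N_k}a_n^{(k)}u_n. \tag{4.9}$$

Let $\alpha^{(k)}$ be the nonincreasing rearrangement of the coefficients of $w_k$. Since $\alpha_i^{(k)}\le1/i$, we may assume that $\alpha^{(k)}\to\alpha$ in $\ell^2$. If $\alpha=0$, the uniformly bounded functions $w_k$ tend to zero in $L^2$, hence in $L^p$, which contradicts $r>0$. Therefore

$$0<\alpha_1\le\mu:=\sum_i\alpha_i\le1-\sum_nb_n. \tag{4.10}$$

Fix $n$. On each $I_j$, the function $w_k$ is independent of $v_n$ for large $k$, and it converges in distribution to $\sum_i\alpha_iu_i$. Hence

$$f(s):=\lim_k\|z_k-q-sv_n\|_p^p=\sum_j2^{-j}\,\mathbb E|S_j-sV_j|^p, \tag{4.11}$$

where $S_j$ and $V_j$ are independent and are distributed as $\sum_i\alpha_iu_i$ and $v_n$ are on $I_j$.

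By (4.10), $q+sv_n\in K$ for $0\le s\le\mu$. So (4.2) gives $f'(0)\ge0$. Put $\phi(t)=|t|^{p-1}\operatorname{sgn}t$. Since $\mathbb EV_n=\kappa$ and $\mathbb EV_j=0$ for $j\ne n$, we have $f'(0)=-p2^{-n}\kappa\,\mathbb E\phi(S_n)$. Thus

$$\kappa\,\mathbb E\phi(S_n)\le0\quad\text{for all } n. \tag{4.12}$$

Write $t=2^{-n}$ and $S_n=Y-t\mu$, where $Y=\sum_i\alpha_i1_{G_{i,n}}\in[0,1]$. If $p>2$, then considering the event $G_{1,n}$ and its complement gives, for large $n$,

$$\mathbb E\phi(S_n)\ge t(\alpha_1-t\mu)^{p-1}-(t\mu)^{p-1}>0. \tag{4.13}$$

If $p<2$, then $\phi(S_n)\le-(t\mu)^{p-1}+2Y^{p-1}$. By subadditivity and Jensen's inequality,

$$\mathbb EY^{p-1}\le Nt+\Big(t\sum_{i>N}\alpha_i\Big)^{p-1}\quad\text{for every } N. \tag{4.14}$$

So $\mathbb EY^{p-1}=o(t^{p-1})$, and $\mathbb E\phi(S_n)<0$ for large $n$. Both cases contradict (4.12). $\square$

## 5. Fragile mappings in uniformly convex spaces

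By Theorem 4.1, outside Hilbert space the domain has to be chosen with care. We now show that a suitable domain exists under a mild condition on the norm. Let

$$\delta(t)=\inf\Big\{1-\frac{\|x+y\|}2:\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge t\Big\} \tag{5.1}$$

be the modulus of convexity of $X$. Recall that $\delta(t)\le t/2$ and that $\delta(t)/t$ is nondecreasing [14, Section 1.e].

**Theorem 5.1.** *Let $X$ be an infinite-dimensional uniformly convex Banach space such that*

$$\int_0^1\log\frac1{\delta(t)}\,dt<\infty. \tag{5.2}$$

*Then some bounded closed convex subset of $X$ carries a fragile mapping.*

Condition (5.2) holds whenever the modulus is of power type. In particular, the theorem covers every infinite-dimensional closed subspace of $L^p$, $1<p<\infty$.

In this generality a diagonal operator like that of Theorem 3.1 need not have norm at most one. Multiplying it by a constant smaller than one destroys (2.6). We shall instead discard small coordinates and multiply by a variable factor which tends to one along the basis. Uniform convexity compensates for the variation of this factor. Three lemmas are needed.

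Given natural numbers $N_m$, call a set $F$ *$m$-admissible* if $F\subset\{m,m+1,\dots\}$ and $|F|\le N_m$. For a finite linear combination $h=\sum h_nu_n$, write $P_Fh=\sum_{n\in F}h_nu_n$.

**Lemma 5.2.** *Let $X$ be an infinite-dimensional reflexive Banach space. For any natural numbers $N_m$ and any $\epsilon_m\in(0,1]$, there is a normalized basic sequence $\{u_n\}\subset X$ such that*

$$\|P_Fh\|\le(1+\epsilon_m)\|h\| \tag{5.3}$$

*for all $m$, all $m$-admissible $F$, and all $h\in\operatorname{span}\{u_n\}$.*

*Proof.* We may assume that $X$ is separable. We combine two known results.

The first is due to Rosenthal; see [15, Corollary 7]. There is a normalized basic sequence $\{x_n\}$ such that, for all $y\in X$, all $N$, and all $a\in\mathbb R^N$, the limit

$$\Lambda(y,a)=\lim_{n_1\to\infty,\ n_1<\dots<n_N}\Big\|y+\sum_{i=1}^Na_ix_{n_i}\Big\| \tag{5.4}$$

exists and is unchanged by changes of sign of the $a_i$. Then $\Lambda(y,a)=\Lambda(-y,a)$, and the triangle inequality gives $\Lambda(0,a)\le\Lambda(y,a)$. By reflexivity, $\{x_n\}$ is weakly null.

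The second is due to Odell [16]; see also [17, Section 1]. Given $N$ and $\eta>0$, every weakly null sequence bounded away from zero has a subsequence on whose span all coordinate projections onto at most $N$ coordinates have norm at most $1+\eta$.

Fix $N$, $\eta$, and a finite-dimensional subspace $E$, and let $Q:X\to X/E$ be the quotient map. We claim that, for some $n_0$,

$$\|z\|\le(1+\eta)\|Qz\| \tag{5.5}$$

whenever $z$ is a combination of at most $N$ vectors $x_n$ with $n\ge n_0$. Otherwise there are unit vectors $z_l$ of this form, with least indices tending to infinity, and $y_l\in E$ with $\|y_l+z_l\|<(1+\eta)^{-1}$. The vectors $y_l$ and the coefficient vectors of $z_l$ are bounded, so we may assume that they converge to $y$ and $a$. Then $\Lambda(y,a)<1=\Lambda(0,a)$, a contradiction.

In particular, Odell's result applies to the subsequences of $\{Qx_n\}_{n\ge n_0}$. Together with (5.5), it shows that every infinite set $M\subset\mathbb N$ has an infinite subset $M'$ such that

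$$\Big\|\sum_{n\in F}h_nx_n\Big\|\le(1+\eta)^2\Big\|y+\sum_{n\in M'}h_nx_n\Big\| \tag{5.6}$$

for all $y\in E$, all finitely supported $\{h_n\}$, and all $F\subset M'$ with $|F|\le N$.

Start with $M_0=\mathbb N$. At step $m$, apply this with $E=\operatorname{span}\{u_1,\dots,u_{m-1}\}$, $N=N_m$, $(1+\eta)^2=1+\epsilon_m$, and $M=M_{m-1}\setminus\{\min M_{m-1}\}$. Put $M_m=M'$ and $u_m=x_{\min M_m}$. Then (5.6) gives (5.3). $\square$

From now on $X$ is as in Theorem 5.1. Define $\beta\in(0,1)$ and $L$ by

$$2^\beta=2\big(1-\delta(1/4)\big),\qquad L=1+\frac2{1-\beta}. \tag{5.7}$$

**Lemma 5.3.** *Let $\{u_n\}$ be as in Lemma 5.2 and let $F$ be $m$-admissible. Then*

$$\Big\|\sum_{n\in F}u_n\Big\|\le2|F|^\beta. \tag{5.8}$$

*If $h\in\operatorname{span}\{u_n\}$, $\|h\|=1$, and $k\notin F$, then $|h_k|\le2$ and*

$$\|P_Fh\|\le1+3\epsilon_m-\delta(|h_k|/4). \tag{5.9}$$

*Proof.* For (5.8) we use the classical halving argument (cf. [18]). Let $\lambda(j)$ be the supremum of $\|\sum_{n\in G}u_n\|$ over $m$-admissible sets $G$ with $|G|\le j$. An admissible sum of at most $2j$ terms splits as $y_1+y_2$, with at most $j$ terms in each part. By (5.3), $\|y_i\|\le2\|y_1-y_2\|$. So either both parts have norm at most $\lambda(j)/2$, or $\|y_1-y_2\|\ge\lambda(j)/4$. In both cases $\|y_1+y_2\|\le2^\beta\lambda(j)$. Thus $\lambda(2j)\le2^\beta\lambda(j)$, and (5.8) follows from $\lambda(1)=1$.

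By (5.3) for singletons, the coordinate functionals have norm at most two. Put $v=P_Fh$. Then $\|h-v\|\ge|h_k|/2$, and both $h$ and $v$ have norm at most $1+\epsilon_m\le2$. Since $v=P_F((h+v)/2)$,

$$\|v\|\le(1+\epsilon_m)\Big\|\frac{h+v}2\Big\|\le(1+\epsilon_m)^2\big(1-\delta(|h_k|/4)\big). \tag{5.10}$$

This implies (5.9). $\square$

Condition (5.2) is used only in the next lemma. A prime denotes the right derivative.

**Lemma 5.4.** *There is a nondecreasing Lipschitz function $\psi:[0,\infty)\to[0,1/2]$, vanishing exactly at zero, such that*

$$2L\psi'(s)\,t\le\psi(s)+\delta(t/4)\quad\text{for all } s>0,\ 0\le t\le2. \tag{5.11}$$

*Proof.* Choose $i_0\ge2$ with $2^{-i_0}\le\delta(1/4)$. For $i\ge i_0$ put $t_i=\inf\{t>0:\delta(t/4)\ge2^{-i}\}\in(0,1]$. Since $\log_2(1/\delta(t/4))>i$ for $0<t<t_i$, we have

$$\sum_{i\ge i_0}t_i\le\int_0^1\log_2\frac1{\delta(t/4)}\,dt<\infty. \tag{5.12}$$

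Let $s_i=2L\sum_{l\ge i}t_l$. Define $\psi(0)=0$ and $\psi(s_i)=2^{1-i}$, and let $\psi$ be affine on each $[s_{i+1},s_i]$ and constant on $[s_{i_0},\infty)$.

For $s_{i+1}\le s<s_i$ we have $\psi(s)\ge2^{-i}$ and $2L\psi'(s)t=2^{-i}t/t_i$. The last quantity is at most $2^{-i}$ if $t\le t_i$. If $t>t_i$, it is at most $\delta(t/4)$, because $\delta(t)/t$ is nondecreasing. This proves (5.11). Taking $t=1$ shows that the slopes of $\psi$ are bounded. $\square$

*Proof of Theorem 5.1.* Put $\theta=\psi^{1/(1-\beta)}$. This function is nondecreasing and Lipschitz, and

$$\theta'(s)=\frac{\theta(s)^\beta\,\psi'(s)}{1-\beta}\quad\text{for } s>0. \tag{5.13}$$

Apply Lemma 5.2 with $\epsilon_m=\psi(4^{-m})/6$ and $N_m\ge1/\theta(4^{-m})$. Since $\{u_n\}$ is normalized and basic, the set

$$C=\Big\{\sum_{n=1}^\infty a_nu_n:\ a_n\ge0,\ \sum_{n=1}^\infty a_n\le1\Big\} \tag{5.14}$$

is bounded, closed, and convex. For $x=\sum a_nu_n\in C$, put $s=s(x)=\sum2^{-n}a_n$ and define

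$$Wx=\sum_{n=1}^\infty(1-2^{1-n})\big(a_n-2^{-n}-\theta(s)\big)_+u_n,\qquad Tx=(1-\psi(s))\,Wx. \tag{5.15}$$

The $n$th coefficient of $Tx$ lies between $0$ and $(a_n-2^{-n})_+$. Hence $T(C)\subset C$ and, by dominated convergence,

$$\|T^kx\|\le\sum_n(a_n-k2^{-n})_+\to0. \tag{5.16}$$

Also $\|Tu_n-u_n\|\to0$, since $s(u_n)=2^{-n}$ and $\psi(0)=\theta(0)=0$. By Corollary 2.3, it remains to prove that $T$ is nonexpansive.

If $x^{(N)}$ is the $N$th partial sum of $x\in C$, then $Tx^{(N)}\to Tx$ by dominated convergence. So it suffices to consider distinct finitely supported $x,y\in C$. Put

$$h=\frac{y-x}{\|y-x\|},\qquad\sigma=\sum_k2^{-k}h_k,\qquad\Phi(\tau)=T(x+\tau h)\quad(0\le\tau\le\|y-x\|). \tag{5.17}$$

The function $\Phi$ is Lipschitz, with values in a finite-dimensional space. We must show that $\|\Phi'(\tau)\|\le1$ almost everywhere.

Let $a_n$, $s$, and $W$ now refer to the point $x+\tau h$, and evaluate $\psi$, $\theta$, and their derivatives at $s$. Put

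$$F=\{n:\ a_n>2^{-n}+\theta\},\qquad F_k=\{n\in F:\ n>k\}. \tag{5.18}$$

For a real Lipschitz function $c$, the derivative of $c_+$ equals $c'1_{\{c>0\}}$ almost everywhere. Since $1-2^{1-n}=\sum_{k=1}^{n-1}2^{-k}$, we obtain, for almost every $\tau$,

$$\Phi'(\tau)=(1-\psi)\sum_{k=1}^\infty2^{-k}\Big(P_{F_k}h-\theta'\sigma\sum_{n\in F_k}u_n\Big)-\psi'\sigma W. \tag{5.19}$$

If $F=\emptyset$, this is zero. Otherwise let $m=\min F$. Then $s\ge2^{-m}a_m>4^{-m}$ and $|F|\theta\le\sum a_n\le1$. Consequently,

$$|F|\le\frac1\theta\le N_m,\qquad3\epsilon_m\le\frac\psi2. \tag{5.20}$$

Thus every $F_k$ is $m$-admissible, and $k\notin F_k$.

Since $\|W\|\le1$, it follows from (5.8), (5.13), and (5.20) that the terms of (5.19) which contain $\sigma$ have total norm at most

$$(2\theta'\theta^{-\beta}+\psi')|\sigma|=L\psi'|\sigma|\le\sum_k2^{-k}L\psi'|h_k|. \tag{5.21}$$

We estimate the remaining terms by (5.9). Using $1/2\le1-\psi\le1$, then (5.11), and finally (5.20), we get

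$$\begin{aligned}\|\Phi'(\tau)\|&\le1-\psi+3\epsilon_m+\sum_k2^{-k}\Big(L\psi'|h_k|-\tfrac12\delta(|h_k|/4)\Big)\\&\le1-\psi+3\epsilon_m+\frac\psi2\le1.\end{aligned} \tag{5.22}$$

Hence $T$ is nonexpansive, and therefore fragile. $\square$

We do not know whether (5.2) can be removed from Theorem 5.1.
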